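# How Much Value Noise Can Subgoal Search Filter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgoal methods are believed to succeed because they filter the errors of a learned value function. Existing arguments for this belief compare particular selection rules, and leave open what the best planner could achieve. We answer that question, up to constant factors, for a random search tree with independent value errors in which every visited state is charged to the budget. For every log-concave error density, one formula gives the optimal progress per visited state over *all* adaptive planners. The optimum is attained either by following the policy or by a subgoal method that never backtracks.

For Gaussian errors of size $\sigma$, the optimal speed is $\Theta(\sigma^{-1/2})$ if the policy makes no progress on average, and $\Theta(\sigma^{-2})$ if it drifts away from the goal. We also determine the optimal speed for every planning horizon. Finally, under negative drift, best-first search over policy rollouts has speed $\exp(-\Omega(\sigma^{2/3}))$ for every subgoal length and branching factor.

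## 1 Introduction

Planners for combinatorial problems rank states by a learned value function, whose errors can far exceed the progress made by one action. Czechowski et al. (2021) hypothesized that subgoals help by stepping over these errors. Zawalski et al. (2024) supported the hypothesis with controlled experiments and a formula for the progress of one greedy scheme. They insisted on a *complete search budget*, which counts all visited states, and asked for theoretical foundations for their findings.

Their formula leaves two issues unresolved. It assumes that the progress of a $k$-step subgoal is uniform on $[-k,k]$, although $k$ independent actions have a spread of only $\sqrt k$. The benefit of hierarchy is thus mixed with that of a stronger generator. It also concerns a single selection rule, whereas a planner may backtrack, keep many branches open, and combine all its estimates.

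We give all planners the same policy, value function and complete budget, and optimize over the planner. Our contributions are the following:

- We determine the optimal search speed for every log-concave error density, and attain it with a simple subgoal method. The upper bound holds for arbitrary error distributions.
- For Gaussian errors, we determine how the optimal speed depends on the planning horizon, and hence when long subgoals are needed.
- We prove that best-first search and weighted A\* can be slower than optimal by a stretched-exponential factor, whatever the subgoal length.

## 2 Related Work

**Subgoals and value errors.** kSubS (Czechowski et al., 2021) runs best-first search over generated subgoals. That paper and HIQL (Park et al., 2023) illustrate the improved signal-to-noise ratio of distant states on synthetic examples. The closest result to ours is Theorem 1 of Zawalski et al. (2024), from which we take the model of independent increments and errors. None of these works bounds all planners.

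**Search in random trees.** Karp and Pearl (1983), Aldous (1992) and Pemantle (2009) study trees with independent edge weights that are observed exactly. Huyn et al. (1980) analyze A\* with random heuristic errors, and Asai (2026) analyzes greedy best-first search with frozen independent noise. The observation that noise can make best-first search very slow is therefore not new. Our Theorem 4 makes it uniform in the subgoal length and branching factor. Boczkowski et al. (2018) study search for a single target with permanently faulty pointers.

**Noisy selection and verifiers.** Specific noisy selection rules are analyzed for evolution strategies (Beyer, 1993), branching random walks (Desmarais et al., 2025) and verifier-guided beam search (Joo and Klabjan, 2026). Rohatgi et al. (2025) use backtracking to stop multiplicative value errors from compounding during sampling. Evaluating a state through sampled continuations is classical (Tesauro and Galperin, 1996). Our main novelty is the converse, which shows that nothing more elaborate gains more than a constant factor.

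**Tools.** We use the discounted ratio that defines the index of Gittins (1979), the Hellinger chain rule (Jayram, 2009; Foster et al., 2024), a Hellinger modulus in the spirit of Donoho and Liu (1991), and the inversion of monotone tests (Huber, 1968).

## 3 Noisy Search Environments

States form a rooted tree. Each state has an unlimited sequence of children, representing independent samples from a policy. Every non-root state $u$ carries an increment $\xi_u$ and an error $Z_u$. These are mutually independent copies of real random variables $\xi$ and $Z$.

The true value $V(u)$ is the sum of the increments on the path to $u$, and measures progress toward the goal. A visit to $u$ reveals only
$$Y(u)=V(u)+Z_u .$$
This estimate cannot be redrawn. We write $|u|$ for the depth of $u$.

We assume that $\xi\in[-1,1]$ and $\mathbb P(\xi\ge\delta)\ge\delta$ for some $\delta>0$. The *drift* of the policy is $\mu=\mathbb E\xi$. We write $x_\pm=\max(\pm x,0)$ and use $1/0=\infty$. The symbol $\asymp$ hides constants that depend only on $\delta$.

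The squared Hellinger distance between laws with densities $p,q$ is $H^2=1-\int\sqrt{pq}$. The errors enter our results through
$$\omega(h)=\sup_{|a|\le h}H(Z,Z+a)\in(0,1].$$
Informally, $\omega(h)^{-2}$ estimates are needed to detect a value difference of $h$.

## 4 Subgoal Methods

A **planner** repeatedly chooses a visited state and visits its next child. After a bounded, possibly random number $\tau$ of visits $u_1,\dots,u_\tau$, it outputs a visited state $\hat u$, possibly the root. It may be randomized, knows the laws of $\xi$ and $Z$, and has unlimited computing power.

A planner has **horizon $d$** if it keeps an *anchor*, initially the root, and obeys three rules:

1. It visits children only of the anchor and of descendants at most $d$ levels below it.
2. It may move the anchor to a visited child at any time, at no cost.
3. It outputs the final anchor.

Horizon $\infty$ imposes no restriction. We study two concrete methods.

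- **Probed subgoal search** has parameters $(k,b,n)$. From the current state, it generates $b$ subgoals by independent $k$-step rollouts. It visits $n$ children of each subgoal, called *probes*, and estimates the subgoal's value from them. It then moves to the best subgoal and repeats with fresh children. Its horizon is $k$.
- **Best-first subgoal search** has parameters $(k,b,\lambda)$. It expands a state by $b$ independent $k$-step rollouts and queues their endpoints with priority $Y(u)-\lambda|u|$. After the root, it always expands the queued state of highest priority. The case $\lambda=0$ is kSubS with rollouts as the generator. The case $k=1$ is BestFS or weighted A\*.

### 4.1 Performance Metric

Every visit counts, including probes and the states between subgoals. The optimal speed at horizon $d$ is
$$v_d=\limsup_{N\to\infty}\frac1N\sup\mathbb E\,V(\hat u),$$
where the supremum is over planners with horizon $d$ and $\tau\le N$. Our lower bounds also hold with $\liminf$.

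## 5 Analysis

We address three questions.

- **Q1.** How fast can any planner advance, and do subgoal methods reach that speed?
- **Q2.** When is a long horizon necessary?
- **Q3.** Do long subgoals suffice to make best-first search robust?

### 5.1 Probed Subgoals Are Optimal Noise Filters

**Theorem 1 (Optimal search speed).** *Suppose that $Z$ has a log-concave density, and let*
$$h_*=\max\{h\ge1:\ h\,\omega(h)\le1\ \text{ and }\ h\,\mu_-\le1\}.$$
*Then*
$$v_\infty\asymp\mu_++h_*\,\omega(h_*)^2 .$$
*This speed is attained by the better of a single rollout and probed subgoal search with $k\asymp h_*^2$, $b\asymp1$ and $n\asymp\omega(h_*)^{-2}$.*

*Proof.* Given in Appendix B. ∎

For Gaussian errors, $\omega(h)^2=1-e^{-h^2/(8\sigma^2)}$. For uniform errors, $\omega(h)^2=\min\{1,h/(2\sigma)\}$. For $\sigma\ge1$ we obtain:

| Errors | Optimal speed | Subgoal length |
|---|---|---|
| $\mathcal N(0,\sigma^2)$ | $\mu_++\min\{\sigma^{-1/2},\ \sigma^{-2}\mu_-^{-3}\}$ | $\min\{\sigma,\ \mu_-^{-2}\}$ |
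| $U[-\sigma,\sigma]$ | $\mu_++\min\{\sigma^{-1/3},\ \sigma^{-1}\mu_-^{-2}\}$ | $\min\{\sigma^{2/3},\ \mu_-^{-2}\}$ |

Rescaling by $k$ also solves the exact model of Zawalski et al. (2024), in which subgoal progress is uniform on $[-k,k]$ and errors are uniform on $[-\sigma,\sigma]$. Charge $k$ actions for each subgoal. Their greedy scheme then has speed of order $k/\sigma$ when $\sigma\gg k$, while the optimum has order $(k/\sigma)^{1/3}$.

The upper bound rests on an inequality that needs no assumption on the law of $Z$. Put $X(u)=V(u)-\mu|u|$.

**Theorem 2 (Speed limit).** *There is an absolute constant $C_0$ such that, for every error law, every planner, every $h\ge1$ and either sign,*
$$\mathbb E\exp\left(\pm\frac{X(\hat u)}h-\frac{|\hat u|}{h^2}-C_0\,\omega(h)^2\,\tau\right)\le C_0 .\tag{1}$$
*Consequently, $v_\infty\le\bar v(h):=(\mu+1/h)_++C_0\,h\,\omega(h)^2$.*

*Proof.* Given in Appendix A. ∎

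This also bounds the success rate. Apply (1) and Markov's inequality to each of the first $N$ visited states. The probability that any of them has value at least $L$ is at most $C_0N\exp(-(L-N\bar v(h))/h)$.

> **Takeaway.** Under independent log-concave errors, backtracking, wide beams and exact Bayesian inference improve on rollouts and probed subgoals by at most a constant factor (Q1).

### 5.2 Long Horizons Matter for Nearly Neutral Policies

**Theorem 3 (Horizon trade-off).** *Let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, let $d\in\{1,2,\dots,\infty\}$, and put $k=\min\{d,\sigma,\mu_-^{-2}\}$. Then*
$$v_d\asymp\mu_++\min\left\{\frac{\sqrt k}{\sigma},\ \frac{k}{\sigma^2\mu_-}\right\}.$$
*The better of a single rollout and probed subgoal search attains this speed.*

*Proof.* Given in Appendix C. ∎

For $\mu=0$, horizon $d$ is worth a factor of order $\sqrt d$ until $d$ reaches $\sigma$. For $\mu=-\sigma^{-1/2}$, it is worth a factor of order $d$ over the same range. For a fixed nonzero drift, the gain stays bounded as $\sigma\to\infty$.

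> **Takeaway.** Long horizons pay off when the policy is close to neutral. Subgoals longer than $\min\{\sigma,\mu_-^{-2}\}$ bring at most a constant factor more (Q2).

### 5.3 Long Subgoals Do Not Rescue Best-First Search

**Theorem 4 (Slowdown of best-first search).** *Let $Z\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, and let $\mu<0$ and $\lambda\ge0$. There are $c,c',C>0$, depending only on $\mu$ and $\lambda$, such that for all $k\ge1$ and $b\ge2$, best-first subgoal search satisfies*
$$\limsup_{N\to\infty}\frac1N\,\mathbb E\max_{t\le N}V(u_t)\le\frac Cb\exp\left(-\frac{c\,\sigma}{\sqrt{\log b}}\right)\le C e^{-c'\sigma^{2/3}}.$$

*Proof.* Given in Appendix D. ∎

With the same policy and value function, probing achieves speed of order $\sigma^{-2}$. Best-first search loses because one underestimate on a good path forces it to exhaust large side branches before it continues.

> **Takeaway.** When the policy drifts away from the goal, pooling estimates matters far more than lengthening subgoals (Q3).

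## 6 Open Questions and Future Directions

Our model has independent errors, a homogeneous policy and no dead ends. Learned errors can be systematic, and probing need not remove them. We do not know whether a speed polynomial in $1/\sigma$ is possible under negative drift when errors of size at most $\sigma$ are chosen adversarially. Theorem 4 does not cover MCTS or methods that mix subgoal lengths, and we have not shown that its exponent $2/3$ is tight.

## 7 Conclusions

We have characterized, up to constant factors, the optimal speed of search under independent log-concave value errors. The noise-filtering hypothesis holds in a strong form: whenever search is useful, a subgoal method is optimal among all planners under the complete budget. That method combines two ingredients, subgoals of the right length and pooled estimates, and we have exhibited regimes in which each is essential.

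# Appendix

## A Proof of the Speed Limit

One estimate carries information about every increment above it, so its cost cannot simply be divided among stretches of the path. We instead bound a discounted ratio, which contracts when the top block of the tree is removed.

### A.1 Hellinger Inequalities

We use three facts. First, the triangle inequality and shift invariance give
$$H(Z,Z+a)\le(1+|a|/h)\,\omega(h).\tag{2}$$

Second, for $F\ge0$,
$$\mathbb E_PF\le\mathbb E_QF+\sqrt{8H^2(P,Q)\,\mathbb E_PF^2}.\tag{3}$$
This follows from $p-q\le2\sqrt p(\sqrt p-\sqrt q)$ and Cauchy–Schwarz.

Third, let $P,Q$ be laws of a finite sequence, and let $P_t,Q_t$ be the conditional laws of its $t$-th term given the earlier ones. Then (Jayram, 2009; Foster et al., 2024, Lemma D.2)
$$H^2(P,Q)\le7\,\mathbb E_P\sum_tH^2(P_t,Q_t).\tag{4}$$

### A.2 One Block

The centered increments $\zeta_u=\xi_u-\mu$ have mean zero and lie in an interval of length 2. Hence $|\zeta_u|\le2$ and $\operatorname{Var}\zeta_u\le1$, and Hoeffding's lemma gives $\mathbb Ee^{\theta\zeta_u}\le e^{\theta^2/2}$. The argument is identical for both signs in (1), so we take the plus sign. Since $\mu$ is known, we may regard the observation at $u$ as $X(u)+Z_u$.

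Put $\varepsilon=\omega(h)^2$, and let $K$ be a large absolute constant. If $K\varepsilon>1$, then $X(\hat u)/h\le2K\varepsilon\tau$ and (1) is immediate. So assume $K\varepsilon\le1$, and define
$$\beta=e^{-K\varepsilon},\qquad W(u)=\exp\left(\frac{X(u)}h-\frac{|u|}{h^2}\right),\qquad D=\mathbb E\sum_{t\le\tau}\beta^t .$$

Call $x$ an *exit* if it is the first state on its path with $|X(x)|\ge h$ or $|x|\ge h^2$. The *block* $B$ consists of the non-root states that are not strictly below an exit. Every $u\in B$ satisfies
$$|X(u)|\le3h,\qquad|u|\le2h^2,\qquad W(u)\le e^3 .$$
Define $f(u)=W(x)$ if $u$ is strictly below the exit $x$, and $f(u)=0$ otherwise.

Fix an infinite path, and let $T$ be the depth of its exit. Along the path, $M_i=\exp(X_i/h-i/(2h^2))$ is a supermartingale, and $M_T\ge e^{-4}$. Kolmogorov's inequality gives $\mathbb P(T\ge h^2/2)\ge1/2$. So for every fixed state $u$,
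$$\mathbb Ef(u)\le\mathbb E\big[M_Te^{-T/(2h^2)}\big]\le1-\tfrac12e^{-4}(1-e^{-1/4})=:\rho_0<1.\tag{5}$$

The next lemma extends this to adaptively chosen states.

**Lemma 1.** *For $K$ large enough, there is an absolute constant $\rho<1$ such that every planner satisfies $\mathbb E\sum_{t\le\tau}\beta^tf(u_t)\le\rho D$.*

*Proof.* Include in the planner's random seed an independent integer $G\ge0$ with $\mathbb P(G\ge t)=\beta^t$, and stop at $\tau'=\min(\tau,G)$. Then $\mathbb E\tau'=D$, and we must bound the mean of
$$F=\sum_{t\le\tau'}f(u_t)\le e^3\tau' .$$
Whatever the law of the observations, independence of $G$ gives
$$\mathbb E\tau'^2\le2\sum_t\mathbb E\big[\mathbf 1_{\{\tau'\ge t\}}(G-t+1)\big]=\frac{2\,\mathbb E\tau'}{1-\beta}\le\frac{4\,\mathbb E\tau'}{K\varepsilon}.\tag{6}$$

Let $\zeta'$ be an independent copy of the field $\zeta$. Swap $\zeta_u$ and $\zeta'_u$ at every $u\in B$, and call the resulting pair of fields $(\zeta^\circ,\zeta^\bullet)$. Whether $u\in B$ depends only on its strict ancestors. By induction on depth, $\zeta^\circ$ and $\zeta^\bullet$ are therefore again independent i.i.d. fields. Since $\zeta^\bullet=\zeta$ on $B$, the field $\zeta^\bullet$ determines $f$. Write $X'$ and $X^\circ$ for the path sums of $\zeta'$ and $\zeta^\circ$.

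Let $P$ be the joint law of $\zeta$, $\zeta'$, the seed and the observations up to time $\tau'$. Let $Q$ be the corresponding law when the planner is shown $X^\circ(u)+Z_u$ instead. Put $D'=\mathbb E_Q\tau'$. Under $Q$ the run is independent of $f$, so (5) gives $\mathbb E_QF\le\rho_0D'$.

Condition on both fields, the seed and the past. The two laws of the $t$-th observation then differ by the shift $X(x_t)-X'(x_t)$, where $x_t$ is the last state of $B$ on the path to $u_t$. Under $P$, the field $\zeta'$ is independent of $\zeta$ and of the run. Given these, $X'(x_t)$ has second moment at most $2h^2$. By (2) and (4),
$$H^2(P,Q)\le7(4+\sqrt2)^2\,\varepsilon D\le210\,\varepsilon D .$$

Put $a=\sqrt{6720/K}$. Apply (3) to $F$, and then to $\tau'$ with $P$ and $Q$ exchanged. Together with (6), this gives
$$\mathbb E_PF\le\rho_0D'+e^3aD,\qquad D'\le D+a\sqrt{DD'} .$$
The second inequality implies $D'\le(1+a)^2D$. So we may take $\rho=\rho_0(1+a)^2+e^3a$, which is below 1 for large $K$. ∎

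### A.3 The Whole Tree

**Lemma 2.** *Every planner satisfies $\mathbb E\sum_{t\le\tau}\beta^tW(u_t)\le\frac{e^3}{1-\rho}D$.*

*Proof.* Fix $N$. Let $A$ be the supremum of $D^{-1}\mathbb E\sum_{t\le\tau}\beta^tW(u_t)$ over planners with $\tau\le N$ and $D>0$. It is finite because $W(u_t)\le e^{2N}$.

Fix such a planner and a state $x$. Let $\mathcal G_x$ be generated by the seed and all variables at states not strictly below $x$. Given $\mathcal G_x$, the visits strictly below $x$ form a planner on a fresh tree rooted at $x$. Let $t_1<t_2<\cdots$ be their times in the original run. Each $t_j$ is determined before that visit is made, and $t_j-j$ is nonnegative and nondecreasing.

Draw an independent uniform $\eta\in[0,1]$, and stop this induced planner just before the first $j$ with $\beta^{t_j-j}<\eta$. Its $j$-th visit is then retained with probability $\beta^{t_j-j}$. The definition of $A$, applied to the stopped planner, yields
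$$\mathbb E\Big[\sum_j\beta^{t_j}W(u_{t_j})\,\Big|\,\mathcal G_x\Big]\le A\,W(x)\,\mathbb E\Big[\sum_j\beta^{t_j}\,\Big|\,\mathcal G_x\Big].$$

The event that $x$ is an exit belongs to $\mathcal G_x$. Multiply by its indicator, sum over $x$, and add the visits inside $B$. By Lemma 1,
$$\mathbb E\sum_{t\le\tau}\beta^tW(u_t)\le e^3D+A\,\mathbb E\sum_{t\le\tau}\beta^tf(u_t)\le(e^3+\rho A)D .$$
Hence $A\le e^3+\rho A$, for every $N$. ∎

*Proof of Theorem 2.* After the planner stops, let it visit $n=\lceil1/(K\varepsilon)\rceil$ further children of $\hat u$. Each has weight at least $e^{-3}W(\hat u)$. We have $\sum_{j=1}^n\beta^j\ge\frac{\beta}{2(1-\beta)}$, while the extended planner has $D\le\frac\beta{1-\beta}$. Lemma 2 therefore gives
$$\mathbb E[\beta^\tau W(\hat u)]\le\frac{2e^6}{1-\rho},$$
which proves (1).

By Jensen's inequality,
$$\mathbb EV(\hat u)\le(\mu+1/h)\,\mathbb E|\hat u|+C_0h\varepsilon\,\mathbb E\tau+h\log C_0 .$$
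Since $|\hat u|\le\tau\le N$, the bound on $v_\infty$ follows. ∎

## B Proof of the Optimal Speed Formula

### B.1 Upper Bound

Since $Z$ has a density, $\omega$ is continuous. So $h_*$ exists, and one of its two constraints is an equality. If $h_*\mu_-=1$, then $(\mu+1/h_*)_+=0$. Otherwise $1/h_*=h_*\omega(h_*)^2$. In both cases Theorem 2 gives
$$v_\infty\le\mu_++(1+C_0)\,h_*\omega(h_*)^2 .$$

### B.2 Estimating a Value from Probes

**Lemma 3.** *Let $Z$ have a log-concave density, and let $Y_i=v+\xi_i+Z_i$ for $i\le n$, with $|\xi_i|\le1$. For each $h>0$ there is an estimator $\hat v$ such that, for every $v$,*
$$\mathbb P\big(\hat v\notin[v-1-h,\,v+1]\big)\le2e^{-n\omega(h)^2/2}.$$

*Proof.* Choose $a\in(0,h]$ with $H^2(Z,Z+a)\ge\omega(h)^2/2$. Let $\varphi$ be the density of $\mathbf Z=(Z_1,\dots,Z_n)$. Below, scalar shifts and inequalities act coordinatewise. Define
$$E=\{y:\varphi(y-a)>\varphi(y)\},\qquad E^\uparrow=\{y:\ y\ge z\text{ for some }z\in E\}.$$

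Log-concavity in each coordinate gives $\varphi(y-a)\varphi(z)\ge\varphi(y)\varphi(z-a)$ whenever $y\ge z$. Hence every $y\in E^\uparrow$ with $\varphi(y)>0$ lies in $E$. It follows that both $\mathbb P(\mathbf Z\in E^\uparrow)$ and $\mathbb P(\mathbf Z+a\notin E^\uparrow)$ are at most
$$\int\sqrt{\varphi(y)\varphi(y-a)}\,dy=\big(1-H^2(Z,Z+a)\big)^n\le e^{-n\omega(h)^2/2}.$$

Set $\hat v=\sup\{t:\mathbf Y-t\in E^\uparrow\}$, and suppose that neither of these two events occurs. For $t\ge v+1$ we have $\mathbf Y-t\le\mathbf Z$, so $\mathbf Y-t\notin E^\uparrow$. For $t=v-1-a$ we have $\mathbf Y-t\ge\mathbf Z+a$, so $\mathbf Y-t\in E^\uparrow$. ∎

### B.3 Lower Bound

Constants in this subsection depend only on $\delta$. A single rollout, or staying at the root, has speed $\mu_+$. Since $h_*\omega(h_*)^2\le1$, this suffices when $\mu\ge\delta/2$. Assume then that $\mu<\delta/2$, which implies $\operatorname{Var}\xi\ge\delta^3/4$.

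Put $h=h_*$ and $k=\lceil8h^2/\delta\rceil$, and let $S$ be a sum of $k$ increments. We claim that $\mathbb P(S\ge8h)\ge p$ for a constant $p>0$. Since $\mathbb ES\ge-k/h$, the threshold is at most a constant number of standard deviations above the mean. The Berry–Esseen theorem thus proves the claim when $h$ exceeds a constant. For smaller $h$, the length $k$ is bounded, and with probability at least $\delta^k$ all increments are at least $\delta$.

We also have $\mathbb ES_-\le k/h+\sqrt k\le Ch$. For $b$ independent copies $S_i$, with $b$ a large constant, this gives
$$\mathbb E\max_iS_i\ge8h\big(1-(1-p)^b\big)-Ch(1-p)^{b-1}\ge7h .$$

Evaluate the $b$ subgoals by Lemma 3. If all estimates lie in their intervals, the selected subgoal is within $h+2\le3h$ of the best. The range of the $S_i$ has second moment at most $2bk$. By Cauchy–Schwarz, the complementary event contributes an expected loss of at most
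$$\sqrt{2bk\cdot2b\,e^{-n\omega(h)^2/2}} .$$
This is at most $h$ for $n=\lceil C'\omega(h)^{-2}\rceil$ with $C'$ large.

Each round therefore gains at least $3h$ in expectation. Since $h\omega(h)\le1$, it costs $b(k+n)\le C''\omega(h)^{-2}$ visits. The speed is at least a constant times $h\omega(h)^2$, which completes the proof of Theorem 1. ∎

## C Proof of the Horizon Trade-off

### C.1 Upper Bound

For finite $d$, put $g=\sqrt d$ and $\varepsilon=\omega(g)^2$. Constants in this subsection are absolute.

**Lemma 4.** *Suppose that a planner always outputs a state of depth at most $d$, and let $\Lambda=\varepsilon\,\mathbb E\tau$. Then $\mathbb EX(\hat u)\le Cg(\sqrt\Lambda+\Lambda)$.*

*Proof.* Put $U=X(\hat u)/g$ and $n=\lfloor1/(500\varepsilon)\rfloor$. Theorem 2 with $h=g$ gives $\mathbb E\exp(|U|-C_0\varepsilon\tau)\le2eC_0$, and hence
$$\mathbb E(|U|-C_0\varepsilon\tau)_+^2\le C.\tag{7}$$
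Markov's inequality gives $\mathbb P(\tau>n)\le500\Lambda$. By (7) and Cauchy–Schwarz,
$$\mathbb E[U\mathbf 1_{\{\tau>n\}}]\le C_0\Lambda+C\sqrt\Lambda .$$

It remains to bound the mean of $F=U\mathbf 1_{\{\tau\le n\}}$. Let $P$ be the law of the increments, the seed and the first $\tau\wedge n$ observations. By (7), $\mathbb E_PF^2\le C$. Let $Q$ be the corresponding law when the centered increments of the first $d$ levels are omitted from every observation.

Under $Q$ the run is independent of those increments, so $\mathbb E_QF=0$ and $\mathbb E_QF^2\le1$. For the same reason, (2) and (4), with the expectation taken under $Q$, give
$$H^2(P,Q)\le28\,\varepsilon\,\mathbb E_Q(\tau\wedge n).$$
Inequality (3) and the bound $(\tau\wedge n)^2\le n(\tau\wedge n)$ imply
$$\mathbb E_Q(\tau\wedge n)\le2\,\mathbb E\tau+8nH^2(P,Q).$$
Combining the last two displays gives $H^2(P,Q)\le112\Lambda$. Now apply (3) to $F_+$, and to $F_-$ with $P$ and $Q$ exchanged. This gives $\mathbb E_PF\le C\sqrt\Lambda$. ∎

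Take a planner with horizon $d$ and $\tau\le N$. For $i\ge0$, let $\Delta_i$ be the sum of the centered increments on its output path at depths in $(id,(i+1)d]$. Let $\tau_i$ count the visits to depths greater than $id$ made while the anchor has depth less than $(i+1)d$. Put $p_i=\mathbb P(\tau_i\ge1)$.

A visit made with the anchor at depth $a$ counts toward $\tau_i$ only if $a/d-1<i\le a/d+1$. Therefore
$$\sum_i\tau_i\le2N,\qquad\sum_ip_i\le\mathbb E|\hat u|/d+2 .$$

For each $i$ we build a planner on a fresh tree. It runs the original planner and simulates all states of depth at most $id$ with private randomness. It represents each visited state of depth $id+1$ by a new child of its own root, and adds the simulated parent's value to all observations in that subtree. It stops when the anchor reaches depth $(i+1)d$ or the original run ends. It outputs the state representing the anchor, or the root if there is none.

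This planner makes $\tau_i$ visits, and its output has depth at most $d$ and centered value $\Delta_i$. The event $\{\tau_i\ge1\}$ depends only on its private randomness, and $\Delta_i=0$ outside this event. Lemma 4, applied conditionally on the event, gives
$$\mathbb E\Delta_i\le Cg\big(\sqrt{\varepsilon\,p_i\,\mathbb E\tau_i}+\varepsilon\,\mathbb E\tau_i\big).$$
Sum over $i$ and use Cauchy–Schwarz. For every $h\ge g$,
$$\mathbb EX(\hat u)\le C\sqrt{2\varepsilon N(\mathbb E|\hat u|+2d)}+2Cg\varepsilon N\le\frac{\mathbb E|\hat u|+2d}{h}+C'h\varepsilon N .$$
Theorem 2 covers $h\le\sqrt d$, including the case $d=\infty$. Hence, for every error law,
$$v_d\le(\mu+1/h)_++Ch\,\omega\big(\min\{h,\sqrt d\}\big)^2\qquad\text{for all }h\ge1.\tag{8}$$

For Gaussian errors, take $h=\min\{\sigma/\sqrt k,\,1/\mu_-\}$. Checking the three possible values of $k$ shows that $\min\{h,\sqrt d\}=\sqrt k$. The second term of (8) is then at most $Chk/\sigma^2$. The first term is zero if $h=1/\mu_-$, and at most $\mu_++hk/\sigma^2$ otherwise. Since $hk/\sigma^2$ is the minimum in Theorem 3, the upper bound follows.

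### C.2 Lower Bound

As in Appendix B.3, we may assume $\operatorname{Var}\xi\ge\delta^3/4$, and constants depend only on $\delta$. Use two subgoals of length $j$ with $n$ probes each, where $j\le n\le4\sigma^2/j$. Select the subgoal with the larger probe average.

Let $\Gamma$ be the difference of the two true values. The difference of the averages is $\Gamma+\Theta$, where $\Theta$ is symmetric and independent of $\Gamma$. It is the sum of a Gaussian of variance $2\sigma^2/n\ge j/2$ and an independent centered variable of variance at most 4. The latter lies in $[-3,3]$ with probability at least $1/2$. Hence
$$\mathbb P(|\Theta|<x)\ge c\,x\sqrt n/\sigma\qquad\text{for }0\le x\le\sqrt j .$$
Also $\mathbb E\Gamma^2\ge cj$ and $\mathbb E\Gamma^4\le Cj^2$, so the Paley–Zygmund inequality gives $\mathbb P(|\Gamma|\ge c\sqrt j)\ge c$. By the symmetry of $\Theta$, the expected gain of a round is
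$$j\mu+\tfrac12\,\mathbb E\big[|\Gamma|\mathbf 1_{\{|\Theta|<|\Gamma|\}}\big]\ge j\mu+c_0\,j\sqrt n/\sigma$$
for a constant $c_0\in(0,1]$.

*Case $\mu_-\le c_0/2$.* Take
$$j=\big\lfloor\min\{k,\ c_0^2/(4\mu_-^2)\}\big\rfloor,\qquad n=\max\{j,\ \lceil4\sigma^2\mu_-^2/c_0^2\rceil\}.$$
Then $1\le j\le d$, $j\asymp k$ and $n\le2\sigma^2/j$. A round gains at least $c_0j\sqrt n/(2\sigma)$ and costs at most $4n$. The speed is thus at least a constant times $j/(\sigma\sqrt n)$, which has the required order.

*Case $\mu_->c_0/2$.* The required order is $\sigma^{-2}$. Use one-step subgoals, with a constant $b$ such that $\mathbb E\max_{i\le b}\xi_i\ge\delta/2$. Selecting by the average of $n$ probes loses at most $2\sqrt{b(1+\sigma^2)/n}$ in expectation. This is at most $\delta/4$ for a suitable $n\asymp\sigma^2$, which completes the proof of Theorem 3. ∎

**Remark (bounded branching).** For Gaussian errors and $d=\infty$, a number of children per state depending only on $\delta$ suffices. Use as probes the leaves of $r$ complete binary trees of equal depth, rooted at $r$ children of the subgoal. The increments then contribute variance at most $2/r$ to the probe average, and the cost changes by a constant factor. The first case works with $r=1$, after rounding $n$ up to a power of two. The second works with $r$ a large constant.

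## D Proof of the Slowdown of Best-First Search

### D.1 Setup

We work on the infinite $b$-ary tree of potential subgoals, whose vertices we call *nodes*. Write $U(u)=V(u)-\lambda|u|$, so that the priority is $R(u)=U(u)+Z_u$. Between a node and its child, $U$ changes by at most $\kappa=(1+\lambda)k$.

Put $\theta=|\mu|$ and $\gamma=\mu^2/2$. By Hoeffding's lemma, a sum $S$ of $k$ increments satisfies $\mathbb Ee^{\theta S}\le e^{-\gamma k}$.

Let $\alpha=1-e^{-\gamma/8}$, and choose an integer $A\ge1$, depending only on $\gamma$, with $\alpha^{-2/A}\le e^{\gamma/8}$. Define
$$z=\sqrt{2\log b},\qquad\Delta=A\kappa,\qquad\ell=\left\lfloor\frac{\gamma\sigma}{12(1+\lambda)z}\right\rfloor-A-1,\qquad s=2e^{-\gamma\ell/8}.$$
Since $s\le Ce^{-c\sigma/z}$, it suffices to bound the speed by $Cs/b$. An expansion costs $kb$ visits and raises the best value by at most $k$, so the speed is always at most $1/b$. We may therefore assume $s\le\gamma/8$, which implies $\ell\ge1$.

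For a node $w$, let $n(w,t)$ count the nodes $x$ in its subtree such that every node from $w$ to $x$, inclusive, has priority greater than $t$.

### D.2 One Expansion

**Lemma 5.** *For every node $v$ and real $r$, conditionally on all variables not strictly below $v$,*
$$\mathbb E\sum_{u\text{ child of }v}e^{\theta(V(u)-V(v))}\,\mathbf 1_{\{R(u)\ge r\}}\prod_{w\text{ sibling of }u}e^{-s\,n(w,r+\Delta)}\le e^{-\gamma/2}.$$

*Proof.* Put $y=r-U(v)$ and $T(x)=\mathbb P(Z\ge x)$. Let $\chi=\mathbb Ee^{-s\,n(w,r+\Delta)}$ for a child $w$ of $v$. By independence, the left side is at most
$$e^{-\gamma k}\,b\,T(y-\kappa)\,\chi^{b-1}.\tag{9}$$
If $bT(y-\kappa)\le e^{\gamma k/2}$, we are done. Otherwise $\gamma k<z^2$. Also $T(y-\kappa)>1/b$, so $y-\kappa\le z\sigma$.

Let $p=T(y+\Delta+\ell\kappa)$. The interval from $y-\kappa$ to $y+\Delta+\ell\kappa$ has length
$$(\ell+A+1)\kappa\le\frac{\gamma k\sigma}{12z}\le\frac{z\sigma}{12}.$$
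The Gaussian hazard rate satisfies $-T'(x)/T(x)\le(1+x_+/\sigma)/\sigma$, which is at most $3z/\sigma$ on this interval. Integrating gives
$$T(y-\kappa)\le e^{\gamma k/4}p.\tag{10}$$

A node at most $\ell$ generations below $v$ has priority greater than $r+\Delta$ whenever its error exceeds $y+\Delta+\ell\kappa$. These events are independent and have probability $p$. Hence $\chi\le q_\ell$, where
$$q_0=1,\qquad q_{i+1}=1-p+pe^{-s}q_i^b .$$
This sequence decreases and stays in $[1-p,1]$.

We claim that $bpq_\ell^{b-1}\le e^{\gamma/4}$. If not, then for $1\le i\le\ell$, convexity gives
$$q_i-q_{i+1}\ge e^{-s}bpq_i^{b-1}(q_{i-1}-q_i)\ge e^{\gamma/8}(q_{i-1}-q_i).$$
Since $q_0-q_1=p(1-e^{-s})>ps/2$, we obtain $q_\ell-q_{\ell+1}>p$, a contradiction.

The claim and (10) bound (9) by $e^{-\gamma k+\gamma k/4+\gamma/4}\le e^{-\gamma/2}$. ∎

### D.3 Counting Paths

Run the search for $m$ expansions. Let $\mathcal E$ be the event that all $bm$ generated nodes have errors of absolute value at most $\sqrt m$. These errors are i.i.d., so $\mathbb P(\mathcal E)\to1$ as $m\to\infty$.

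Consider an expanded node $w_j$, with path $w_0,\dots,w_j$ from the root. For $1\le i\le j$, put
$$t_i=\min_{i\le l\le j}R(w_l),\qquad r_i=\Delta\lfloor t_i/\Delta\rfloor .$$
When the node attaining $t_i$ is selected, the siblings of $w_i$ have been generated and no queued node has priority greater than $t_i$. So, for every sibling $w$ of $w_i$, all nodes counted by $n(w,t_i)$ have already been expanded. These sets of nodes are disjoint, and $r_i+\Delta>t_i$. Thus
$$\sum_{i=1}^j\ \sum_{w\text{ sibling of }w_i}n(w,r_i+\Delta)\le m.\tag{11}$$

The sequence $(r_i)$ is nondecreasing. On $\mathcal E$ we have $|t_i|\le j\kappa+\sqrt m$, so its terms lie in a deterministic set of $J+1$ values, with $J\le2j/A+2\sqrt m+1$. Call nondecreasing sequences of length $j$ in that set *admissible*. Their number is
$$\binom{j+J}{j}\le(1-\alpha)^{-j}\alpha^{-J}\le e^{\gamma j/4+C\sqrt m}.$$

Sum over all $j\ge0$, all paths $w_0,\dots,w_j$ from the root and all admissible sequences to define
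$$\Xi=\sum e^{\theta V(w_j)}\prod_{i=1}^j\Big(\mathbf 1_{\{R(w_i)\ge r_i\}}\prod_{w\text{ sibling of }w_i}e^{-s\,n(w,r_i+\Delta)}\Big).$$
The term $j=0$ shows that $\Xi\ge1$. Applying Lemma 5 successively, starting from the last step of the path, gives
$$\mathbb E\,\Xi\le\sum_{j\ge0}e^{-\gamma j/2}\,e^{\gamma j/4+C\sqrt m}\le C'e^{C\sqrt m}.$$

On $\mathcal E$, inequality (11) shows that $\Xi\ge e^{\theta V(u)-sm}$ for every expanded node $u$. Every visited state is within $k$ steps of an expanded node, and always has value at most $km$. By Jensen's inequality,
$$\mathbb E\max_{u\text{ visited}}V(u)\le k+\frac{sm+\log\mathbb E\,\Xi}{\theta}+km\,\mathbb P(\mathcal E^c)=\frac{sm}\theta+o(m).$$

Taking $m=\lceil N/(kb)\rceil$ bounds the speed by $s/(\theta kb)$, which proves the first inequality of Theorem 4. The second follows from $\log b+c\sigma/\sqrt{\log b}\ge(c\sigma)^{2/3}$. ∎
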